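\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathsf W}
\newcommand{\sd}{\mathsf d}
\newcommand{\ph}{\mathsf p}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

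\title{Direct and Inverse Approximation Theorems for\\
Causal Transformers on Arbitrary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing universality theorems for one causal transformer at all context
lengths assume that the context varies regularly in time, which text does not
appear to do. We determine what these networks approximate when nothing is
assumed about the sequences or the target. For each depth $L$ we define an
explicit distance between contexts and prove matching direct and inverse
theorems. The best uniform error of $L$ softmax layers, with residual width,
attention parameters and pointwise Lipschitz constants at most $\Lambda$, is
half the modulus of continuity of the target in this distance, at a resolution
polynomial in $1/\Lambda$ and up to an additive $1/\Lambda$. No constant
depends on the length. The theorem covers rotary encodings, sliding windows,
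and attention sharp enough to retrieve a single token. The upper bound uses
one target-independent backbone of polynomial size. It follows that every
fixed-depth transformer is uniformly approximated by a recurrent model with
polynomially many state variables. When the depth is free, we show that a rule
is uniformly approximable if and only if it can be estimated from a bounded
number of randomly sampled positions, read in order.
\end{abstract}

\section{Introduction}

A language model applies one set of weights to a string that keeps growing.
Which prediction rules can it represent, and how large must it be? Classical
approximation theory answers such questions with two theorems. A direct
(Jackson) theorem turns regularity of the target into accuracy, and an inverse
(Bernstein) theorem shows that this regularity is necessary~\cite{DL}. We
prove such a pair for causal softmax transformers of every depth, on arbitrary
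token sequences.

\paragraph{Universality across context lengths.}
Transformers are universal at a fixed length~\cite{Yun}. Furuya, de~Hoop and
Peyr\'e obtained length-independent parameters under a causal mask, first for
contexts that are Lipschitz in time~\cite{FHP25}, and then for sequences with
a common modulus of continuity~\cite{FHP26}. The latter paper is our starting
point. It refines a signal on a fixed horizon $n$, supplies the position $i/n$
to the network, and shows that one attention layer has the same uniform
closure as all deeper models. It sets aside growing symbolic strings, and its
experiments do not support the regularity hypothesis for text embeddings. We
remove the hypothesis and the horizon. We reuse two of its devices,
log-Laplace probes and a Lipschitz-envelope readout.

\paragraph{Approximation rates and formal languages.}
Known rates concern chosen smoothness classes, at a fixed
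length~\cite{JL,deFeo} or on regular paths~\cite{FHP26}. Stability
estimates~\cite{Hahn,Castin} give necessary conditions, some of which are
circumvented by multiplying scores by $\log n$~\cite{CC}. Exact descriptions
are available for language recognition at fixed numerical
precision~\cite{LC,YCC}, including regular languages under rotary
encodings~\cite{Rotary}. We know of no earlier two-sided estimate for an
arbitrary real-valued target at a given depth.

\paragraph{Iterated measures and sampling.}
B\"oker et al.~\cite{Boker} describe the topology generated by message-passing
networks through iterated Prokhorov metrics, and our distance follows their
recursive pattern. Sharp attention detects sets of exponentially small mass,
so we compare masses multiplicatively, as in approximate differential
privacy~\cite{Dwork}. Subsampling has been used to shorten the inputs of
two-layer causal transformers~\cite{INL} and of permutation-invariant
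ones~\cite{Levin}; see also~\cite{Testing} for rotary models. Estimation from
bounded samples is the subject of parameter testing for graphs and
words~\cite{BCLSV,HKP}. We prove that, for causal transformers, it is both
necessary and sufficient for approximation.

\paragraph{Contributions and organization.}
Section~\ref{sec:main} defines the distances $\sd_L$ and states our main
result, Theorem~\ref{thm:main}, which determines the approximation error of
every target up to a polynomial change of scale. The difficulty is the width:
enumerating measures on measures would cost one exponential per layer.
Theorem~\ref{thm:backbone} shows that polynomial size suffices, because the
prefixes of any one sequence fall into few clusters. It yields a memory bound
and a generalization bound for arbitrary sequences
(Corollaries~\ref{cor:memory} and~\ref{cor:learn}).
Section~\ref{sec:sampling} identifies the closure over all depths with the
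sample-estimable rules (Theorem~\ref{thm:sampling}). Complete proofs are in
the appendices.

\section{Approximation at a fixed depth}
\label{sec:main}

Fix a compact token set $\Omega\subset[0,1]^d$ and a start token
$\bot=(-1,\dots,-1)$. Let $\W=\bigsqcup_{n\ge0}\Omega^n$. For $z\in\W$ of
length $n$, write $z_{\le j}$ for its prefix of length $j$. For $j\le0$ this
prefix is empty and $z_j=\bot$. The last token is $\mathfrak e(z)=z_n$. All
vector norms are maximum norms.

A causal rule assigns a prediction to each prefix. A \emph{target} is
therefore a map $F:\cD\to[-1,1]$ on an arbitrary nonempty set $\cD\subset\W$.
Vector outputs are treated coordinatewise. A vocabulary of $s$ symbols is the
case $d=1$, $\Omega=\{1/s,\dots,1\}$. A bounded absolute position code is
included by appending it to the tokens and restricting $\cD$.

\subsection{Causal transformers with rotary and local heads}

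\paragraph{Positional information.}
Fix a window size $k\ge0$ and frequencies $\vartheta\in\R^r$, $r\ge0$. The
phase of a lag $t$ is
$\ph(t)=(e^{\mathrm it\vartheta_s})_{s\le r}\in\T^r\subset\C^r$, and
$\ip yg=\operatorname{Re}\sum_s\bar y_sg_s$ on $\C^r$. Each head uses a
block-diagonal matrix $R_t$ whose blocks are planar rotations by angles
$t\vartheta_s$ or the scalar $1$. This is the rotary encoding~\cite{Su}, with
unrotated coordinates allowed. The case $r=k=0$ has no positional encoding.

In this section we assume that, for some $c$,
\begin{equation}\label{eq:dio}
 |e^{\mathrm i\xi\cdot\vartheta}-1|\ge\exp\bigl(-(2+\norm\xi)^c\bigr)
 \qquad\text{for all $\xi\in\Z^r$ with }e^{\mathrm i\xi\cdot\vartheta}\ne1.
\end{equation}
This is vacuous for $r=0$ and holds for almost every $\vartheta$ by
Borel--Cantelli. It also holds for all rational, hence all floating-point,
frequencies, by Mahler's bound $|\pi-a/b|>b^{-42}$ for integers $a$ and
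$b\ge2$~\cite{Mahler}.

\paragraph{Layers.}
A hidden state is a map $u:\W\to\R^p$. On a sequence of length $n$, a head
returns
\begin{equation}\label{eq:head}
 \operatorname{head}(u)(z)=
 \frac{\sum_{t=0}^{\tau}e^{\ip{Qu(z)}{R_tKu(z_{\le n-t})}}\,Vu(z_{\le n-t})}
      {\sum_{t=0}^{\tau}e^{\ip{Qu(z)}{R_tKu(z_{\le n-t})}}}.
\end{equation}
A \emph{global} head has $\tau=n$. A \emph{local} head has
$\tau=\min\{n,k'\}$ for some $k'\le k$. Put
$\operatorname{MAtt}(u)=u+\sum_hW_h\operatorname{head}_h(u)$. A transformer of
depth $L$ is the map $T=u^L$, where
\[
 u^0=G_0\circ\mathfrak e,\qquad
 u^\ell=G_\ell\circ\operatorname{MAtt}_\ell(u^{\ell-1}),
\]
and the $G_\ell$ are finite ReLU networks.

\begin{definition}[Scale]
A transformer has \emph{scale} at most $\Lambda$ if $\Lambda$ bounds its
residual and head dimensions, its number of heads per layer, the absolute
entries of its attention matrices, the Lipschitz constants of the $G_\ell$,
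and the norms of the states $u^\ell$. Let $E_L(F,\Lambda)$ be the infimum of
$\sup_{\cD}|T-F|$ over transformers of depth $L$ and scale at most $\Lambda$.
\end{definition}

The scale does not count hidden units inside the $G_\ell$. Our lower bound
holds for arbitrary Lipschitz pointwise maps, and we report the size of the
networks in the upper bound separately.

\subsection{A distance between contexts}

Attention sees a context through its \emph{prefix law}
\[
 \mu_z=\frac1{n+1}\sum_{j=0}^n\delta_{(\ph(n-j),\,z_{\le j})},
\]
a probability measure on $\T^r\times\W$. We compare such laws by relative
error, down to exponentially small masses.

\begin{definition}[Relative Prokhorov distance]
Let $\mu,\nu$ be finitely supported probability measures on a space with
pseudometric $\rho$. Write $A^\delta$ for the points at distance at most
$\delta$ from a point of $A$. Then $\Pi_\rho(\mu,\nu)$ is the infimum of the
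$\delta\in(0,1]$ such that, for all sets $A$,
\begin{equation}\label{eq:prok}
 (1-\delta)\mu(A)\le\nu(A^\delta)+e^{-1/\delta},\qquad
 (1-\delta)\nu(A)\le\mu(A^\delta)+e^{-1/\delta}.
\end{equation}
\end{definition}

The triangle inequality follows by composing these bounds. Indeed,
$e^{-1/\delta}/\delta$ increases on $(0,1]$, so $e^{-1/\delta}$ is
superadditive there.

\begin{definition}[Context distances]
Set $\sd_0(z,z')=\min\{1,\norm{\mathfrak e(z)-\mathfrak e(z')}\}$. Given
$\sd_\ell$, let
$\rho_\ell((g,w),(g',w'))=\max\{\norm{g-g'},\sd_\ell(w,w')\}$. For $z,z'$ of
lengths $n,n'$, put
\begin{equation}\label{eq:dist}
 \sd_{\ell+1}(z,z')=\max\Bigl\{
 \max_{0\le t\le k}\sd_\ell(z_{\le n-t},z'_{\le n'-t}),\
 \Pi_{\rho_\ell}(\mu_z,\mu_{z'})\Bigr\}.
\end{equation}
The modulus of a target is
$\omega_L(F,\delta)=\sup\{|F(z)-F(z')|:z,z'\in\cD,\ \sd_L(z,z')\le\delta\}$.
\end{definition}

In words, two contexts are close if their last few prefixes are close, and
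every set of prefixes of one is matched by a nearly as frequent set of nearby
prefixes of the other. The definition involves no network.

\subsection{Direct and inverse theorems}

Throughout this section, $C$ denotes a constant depending only on
$(d,k,\vartheta,L)$.

\begin{theorem}[Approximation error of an arbitrary target]
\label{thm:main}
For every $L\ge1$ there is $C$ such that, for every $\cD\subset\W$, every
$F:\cD\to[-1,1]$ and every $\Lambda\ge2^C$,
\begin{equation}\label{eq:main}
 \tfrac12\,\omega_L(F,\Lambda^{-C})-\Lambda^{-1}
 \ \le\ E_L(F,\Lambda)\ \le\
 \tfrac12\,\omega_L(F,\Lambda^{-1/C}).
\end{equation}
\end{theorem}

Letting $\Lambda\to\infty$, the distance from $F$ to the transformers of depth
$L$ is exactly $\frac12\omega_L(F,0+)$. Their uniform closure therefore
consists of the targets that are uniformly continuous for $\sd_L$. The error
decays polynomially in $\Lambda$ if and only if $F$ is H\"older for $\sd_L$.

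The upper bound comes from a feature map that does not depend on $F$ or $\cD$.

\begin{theorem}[A universal backbone of polynomial size]
\label{thm:backbone}
For every $0<\delta\le1/2$ there is a transformer $\Phi$ of depth $L$, with
scale and total parameter count at most $\delta^{-C}$, such that
\begin{equation}\label{eq:sep}
 \norm{\Phi(z)-\Phi(z')}<1\quad\Longrightarrow\quad\sd_L(z,z')\le\delta
 \qquad(z,z'\in\W).
\end{equation}
Every head of $\Phi$ has a constant query.
\end{theorem}

\begin{proof}[Sketch of proof]
Integrating \eqref{eq:prok} over level sets shows that log-partition functions
are Lipschitz for $\Pi$, with a constant polynomial in the score range. This
gives the lower bound. For the backbone, counts of earlier prefixes only
increase along a sequence, so their truncated logarithms change appreciably
only a few times. By induction, the prefixes of one sequence form
$\delta^{-O(1)}$ clusters, apart from an exponentially small mass. A random
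projection to a \emph{constant} dimension separates the clusters of two given
sequences, and polynomially many projections serve all pairs. The heads
compute logarithms of soft histograms of these projections. A Lipschitz
readout then gives the upper bound. See Appendix~\ref{app:main}.
\end{proof}

Only the readout can be large: $\Lambda^{O(\Lambda)}$ units bring the error
within $1/\Lambda$ of the upper bound in \eqref{eq:main}. Two examples show
how the distance is used.

\begin{example}[Retrieving one token]
On $\cD=\{0,1\}^n$, let $F$ indicate whether some token equals $1$. Applying
\eqref{eq:prok} to the prefixes ending in $1$ shows that the two classes are
at distance at least $c/\log n$. Conversely, let $z=0^n$ and let $z'$ have a
single $1$ at $j=\lceil n/2\rceil$. If $(Lk+1)/j\le e^{-1/\delta}$, matching
equal positions gives, by induction on $\ell\le L$,
$\sd_\ell(z_{\le i},z'_{\le i})\le\delta$ for $i\notin[j,j+\ell k]$. The
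classes are thus at distance of order $1/\log n$, and error $1/4$ requires and
is attained at scale $(\log n)^{\Theta(1)}$. This recovers the regime of
logarithmic attention scaling.
\end{example}

\begin{example}[Regular paths and irregular strings]
\label{ex:half}
Take $r=k=0$ and tokens $(z_i,i/n)$, as in~\cite{FHP26}. The targets of that
paper are continuous functions on a weakly compact set of token--position
laws, so they are uniformly continuous for $\sd_1$. The case $L=1$ thus
recovers its universality theorem, up to our start token and input network.
Without regularity, one layer fails. In a horizon $n=m^2$, the prefixes
$0^m1^m0$ and $1^m0^m0$ have $\sd_1$-distance at most $2/m$. No one-layer
transformer approximates the mean of the first half of the prefix with uniform
error below $1/2$.
\end{example}

\subsection{Memory and generalization bounds}

A head with a constant query needs no cache of past keys. Applying both
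theorems with a transformer as the target therefore compresses it.

\begin{corollary}[Polynomial memory at all lengths]
\label{cor:memory}
Let $T$ have depth $L$ and scale at most $\Lambda$, where $\Lambda\ge2$, and
let $0<\varepsilon<1$. Then $T$ is within $\varepsilon$, uniformly on $\W$, of
a constant-query transformer of depth $L$ and scale
$(\Lambda/\varepsilon)^C$. It is also within $\varepsilon$ of a recurrent
model of depth $L$ with $(\Lambda/\varepsilon)^C$ state variables. These are
the last $k$ hidden states and running sums $a_n=\chi a_{n-1}+b_n$, where
$|\chi|=1$ and $b_n$ is a pointwise function of the preceding layer.
\end{corollary}

The exponent does not depend on the width or the head dimension of $T$. An
embedding table for $s$ symbols with entries in $[-\Lambda,\Lambda]$ is
$2s\Lambda$-Lipschitz, so the bound is also polynomial in the vocabulary size.

\begin{corollary}[Generalization on arbitrary sequences]
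\label{cor:learn}
Let $(Z,Y)$ have any law with $Z\in\cD$, $|Y|\le1$ and $\E[Y\mid Z]=F(Z)$.
Suppose $\delta_N=(\log N)^{-1/C}\le1/2$. There is a finite class of
transformers of depth $L$, independent of $F$ and of the law, whose
least-squares minimizer $\widehat F$ on $N$ independent samples satisfies,
with probability at least $1-\eta$,
\[
 \bigl(\E_Z|\widehat F(Z)-F(Z)|^2\bigr)^{1/2}
 \le\omega_L(F,\delta_N)+C\delta_N+C\sqrt{\log(2/\eta)/N}.
\]
\end{corollary}

\section{The approximation class over all depths}
\label{sec:sampling}

When the depth may depend on the accuracy, the closure has an algorithmic
description. Here the frequencies are arbitrary and \eqref{eq:dio} is not
needed. The model may also include ALiBi heads~\cite{Press}, which are global
heads with a bias $-\beta t$ added to the score, the slope $\beta>0$ being a
free parameter. We say that the model \emph{has local access} if $k\ge1$ or
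ALiBi heads are included.

\begin{definition}[Sample-estimable target]
\label{def:est}
For $q\ge1$, the \emph{snippet} at position $j$ is $(z_{j-q},\dots,z_j)$ if
the model has local access, and $z_j$ otherwise. Draw $q$ independent uniform
positions in $\{0,\dots,n\}$ and sort them as $j_1\le\dots\le j_q$. The
observation $O_q(z)$ lists the snippets at $j_1,\dots,j_q,n$ and the phases
$\ph(n-j_1),\dots,\ph(n-j_q)$. A \emph{$q$-sample estimator} returns one fixed
continuous function of $O_q(z)$ when $n\ge q$, and a continuous function of
$z$ when $n<q$. A target $F$ is \emph{sample-estimable} if, for each
$\varepsilon>0$, some such estimator has expected absolute error at most
$\varepsilon$ at every $z\in\cD$.
\end{definition}

For a finite vocabulary and no positional encoding, continuity is automatic.
The estimator then reads the last token and a random subsequence.

\begin{theorem}[Transformers and sampling]
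\label{thm:sampling}
A target $F:\cD\to[-1,1]$ is a uniform limit of transformers, each with
length-independent parameters, if and only if it is sample-estimable.
\end{theorem}

\begin{proof}[Sketch of proof]
Both classes come from closed algebras. Powers of the causal running mean
weight the relative position $s=j/n$ by powers of $\log(1/s)$. These span a
dense subspace of $L^1(0,1)$, so depth produces every weighting of relative
position. In particular it produces the law of the largest of $q$ sampled
positions, and nesting these laws gives every sample statistic. Conversely,
their densities $qs^{q-1}$ also have dense span, which makes sample statistics
stable under attention. See Appendix~\ref{app:sampling}.
\end{proof}

It is known that a causal mask carries positional information~\cite{Kaz}. The
theorem says exactly how much survives uniformly in the length. The mask
supplies the order of the sample, rotations add its relative phases, and
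windows or ALiBi add its neighboring tokens. For instance, the target of
Example~\ref{ex:half} is estimated by averaging the first half of the sample.
Deep transformers therefore approximate it with no positional encoding.

\section{Conclusion}

The modulus $\omega_L$ governs approximation by $L$ causal attention layers on
arbitrary sequences, and sampling describes the limit of large depth. Our
exponent $C$ is not optimized. It grows quickly with the depth, and it depends
on the token dimension, the window and the frequencies. Finding its optimal
value remains open, as does identifying the targets whose readout is also of
polynomial size. We make no claim about gradient training.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:backbone}}
\label{app:main}

We prove stability, clustering and dimension reduction, then construct the
heads and assemble the backbone. Implicit constants depend only on
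$(d,k,\vartheta,L)$. Let $\iota$ be the indicator of the empty sequence. It
equals the ReLU of minus the first coordinate of $\mathfrak e$.

We use one elementary fact about ReLU networks. If $h$ is $a$-Lipschitz on a
cube and $B$ is a finite $\eta$-dense subset of the cube, then
\begin{equation}\label{eq:relu}
 v\longmapsto\min_{b\in B}\bigl(h(b)+a\norm{v-b}\bigr)
\end{equation}
is $a$-Lipschitz and lies between $h$ and $h+2a\eta$ on the cube. It is a ReLU
network of size polynomial in $|B|$ and the dimension.

\subsection{Stability of sharp attention}

\begin{lemma}[Lipschitz bound]\label{lem:stab}
A transformer of depth $\ell\le L$ and scale at most $\Lambda$, where
$\Lambda\ge2$, is $\Lambda^{O(1)}$-Lipschitz for $\sd_\ell$.
\end{lemma}

\begin{proof}
\step{Log-partition functions}
Let $f$ be $a$-Lipschitz for $\rho$, with values in an interval of length
$b\ge1$. We claim that
\begin{equation}\label{eq:lse}
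 \Bigl|\log\int e^f\dd\mu-\log\int e^f\dd\nu\Bigr|
 \le(a+3b^2)\,\Pi_\rho(\mu,\nu).
\end{equation}
Assume $0\le f\le b$ and let $\delta$ satisfy \eqref{eq:prok}. If
$\delta>1/(2b)$, the left side is at most $b\le2b^2\delta$. Otherwise
$e^{b-1/\delta}\le e^{-1/(2\delta)}\le\delta$. Apply \eqref{eq:prok} to
$\{e^f>s\}$ and integrate over $0\le s\le e^b$ to get
\[
 (1-\delta)\int e^f\dd\mu
 \le e^{a\delta}\int e^f\dd\nu+\delta
 \le(e^{a\delta}+\delta)\int e^f\dd\nu .
\]
The logarithm of $(e^{a\delta}+\delta)/(1-\delta)$ is at most $(a+3)\delta$.
Symmetry proves the claim.

\step{One layer}
The state $u^0$ is $2\Lambda$-Lipschitz for $\sd_0$. Suppose that $u$ is
$a$-Lipschitz for $\sd_\ell$, with $a\ge1$. For a fixed query, the score of a
global head is a function $\sigma(g,w)$ bounded by $\Lambda^{O(1)}$ and
$a\Lambda^{O(1)}$-Lipschitz for $\rho_\ell$. After adding a constant, a
coordinate $v$ of the value lies in $[1,\Lambda^{O(1)}]$. The corresponding
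output lies in the same interval, and its logarithm is
\[
 \log\int e^{\sigma+\log v}\dd\mu_z-\log\int e^\sigma\dd\mu_z .
\]
By \eqref{eq:lse}, replacing $\mu_z$ by $\mu_{z'}$ changes the output by at
most $a\Lambda^{O(1)}\sd_{\ell+1}(z,z')$. Replacing the query changes $\sigma$
uniformly by at most such an amount, and so has the same effect.

For a local head, suppose $\sd_{\ell+1}(z,z')<1$. Then $z_{\le n-t}$ and
$z'_{\le n'-t}$ are empty for the same $t\le k$. The two windows have equal
size, and their scores and values differ term by term by at most
$a\Lambda^{O(1)}\sd_{\ell+1}(z,z')$. If the distance is $1$, boundedness
suffices. Each layer therefore multiplies the Lipschitz constant by
$\Lambda^{O(1)}$.
\end{proof}

\subsection{The prefixes of one sequence form few clusters}

The next lemma replaces the regularity hypothesis. It rounds counts on a
geometric scale, as streaming histograms do~\cite{DGIM}.

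\begin{lemma}[Clustering]\label{lem:chain}
For each $\ell$ there is $c_\ell$ with the following property. Let $z$ have
length $n$, and let $0<\delta\le1/2$ and $H\ge1$. The positions $j\le n$ with
$j+1>e^{-H}(n+1)$ can be partitioned into at most $H\delta^{-c_\ell}$ classes
so that, for $j,j'$ in one class,
\[
 \sd_\ell(z_{\le j},z_{\le j'})\le\delta,\qquad
 \norm{\ph(j)-\ph(j')}\le\delta/2 .
\]
\end{lemma}

\begin{proof}
For $\ell=0$, partition the tokens and the torus into small cells. Assume the
claim for $\ell$. It suffices to treat a nonempty set $I$ of positions with
$x<i+1\le ex$, since $\lceil H\rceil$ such sets cover the required range.

Put $\zeta=e^{-1/\delta}/(2k+2)$. Apply the hypothesis to $z_{\le\max I}$ with
parameter $1+\log(1/\zeta)$. It gives $J\le\delta^{-O(1)}$ classes containing
every $j\le\max I$ with $j+1>\zeta x$. They contain $\max\{i-t,0\}$ for all
$i\in I$ and $t\le k$. Indeed, if $x\le2k+2$ then $\zeta x<1$, and otherwise
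$i-t+1>x/2$.

Let $N_a(i)$ count the positions $j\le i$ in class $a$. The $J+1$ functions
\[
 \log(i+1),\qquad\log\bigl(N_a(i)+\zeta x/J\bigr)
\]
are nondecreasing on $I$. Each varies by at most
$\log(1+eJ/\zeta)\le\delta^{-O(1)}$. Cut $I$ whenever one of them crosses a
multiple of $\delta/2$, which creates $\delta^{-O(1)}$ intervals. Group the
$i\in I$ by their interval and by the classes of $\max\{i-t,0\}$,
$0\le t\le k$. There are $\delta^{-O(1)}$ groups.

Let $i,i'$ be in one group. Their phases are within $\delta/2$, and the first
term of \eqref{eq:dist} is at most $\delta$. If $j\le i$ and $j'\le i'$ share
a class, then the atoms $(\ph(i-j),z_{\le j})$ and $(\ph(i'-j'),z_{\le j'})$
are within $\delta$. For a set $A$ of atoms of $\mu_{z_{\le i}}$, summing over
the classes that it meets gives
\[
 \mu_{z_{\le i}}(A)\le\zeta+\sum_a\frac{N_a(i)}{i+1}
 \le\zeta+e^\delta\sum_a\frac{N_a(i')+\zeta x/J}{i'+1}
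 \le\zeta+e^\delta\bigl(\mu_{z_{\le i'}}(A^\delta)+\zeta\bigr).
\]
Since $1-\delta\le e^{-\delta}$ and $2\zeta\le e^{-1/\delta}$, this and the
symmetric bound give \eqref{eq:prok}.
\end{proof}

\subsection{Projection to a constant dimension}

Fix $0<\delta\le1/2$. Call the prefix $z_{\le j}$ \emph{late} if
$j+1>e^{-2/\delta}(n+1)$. The other prefixes have $\mu_z$-mass at most
$e^{-2/\delta}$. We adapt the projection argument for sets of finite box
dimension~\cite{SYC}.

\begin{lemma}[A short list of projections]\label{lem:proj}
Let $\Lambda\ge2/\delta$ and $p\le\Lambda$. Let
$u:\W\to[-\Lambda,\Lambda]^p$ be $\Lambda$-Lipschitz for $\sd_\ell$, and put
$\varrho=1/(4\Lambda)$. There are $m=O(1)$ and a list of $\Lambda^{O(1)}$
matrices $P\in[-1,1]^{m\times p}$ with the following property. For any
$z,z'\in\W$, some $P$ in the list satisfies
\[
 \norm{Pu(w)-Pu(w')}\le\varrho\quad\Longrightarrow\quad\norm{u(w)-u(w')}<1
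\]
for all late prefixes $w$ of $z$ and $w'$ of $z'$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to both sequences at resolution
$\eta=\Lambda^{-3}/16$, with $H=2/\delta$. This gives at most $\Lambda^c$
classes in total, for an integer $c=O(1)$. In each class, round one value of
$u$ to the grid $\Lambda\eta\Z^p\cap[-\Lambda,\Lambda]^p$. We obtain a set $U$
of at most $\Lambda^c$ grid points, and every relevant value of $u$ is within
$2\Lambda\eta$ of $U$. We have $4\Lambda\eta\le1/2$ and
$4p\Lambda\eta\le\varrho$. It therefore suffices that
\begin{equation}\label{eq:good}
 \norm{P(v-v')}>2\varrho\qquad\text{for all $v,v'\in U$ with }
 \norm{v-v'}\ge1/2 .
\end{equation}

Give $P$ independent uniform entries in $[-1,1]$. Fix such a pair and one row.
Condition on all entries except the one multiplying the largest coordinate of
$v-v'$. The row maps $v-v'$ into $[-2\varrho,2\varrho]$ with probability at
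most $4\varrho=1/\Lambda$. With $m=2c+1$ rows, \eqref{eq:good} fails with
probability at most $\Lambda^{2c-m}\le1/2$. There are only
$\exp(\Lambda^{O(1)})$ possible sets $U$. By a union bound, some list of
$\Lambda^{O(1)}$ independent draws contains a good matrix for each of them.
\end{proof}

\subsection{Log-partition functions from normalized heads}

For $y\in\C^r$ and a state coordinate $f:\W\to[-b,b]$, define
\[
 Z_y(n)=\frac1{n+1}\sum_{t=0}^ne^{\ip y{\ph(t)}},\qquad
 \cL_{f,y}(z)=\log\int e^{f(w)+\ip yg}\dd\mu_z(g,w)-\log Z_y(n).
\]
We call $\cL_{f,y}$ a \emph{probe}. Consider the head with constant query
$(1,y)$, key $(cf,1,\dots,1)\in\R\times\C^r$ and value $f$, whose first
query--key coordinate is unrotated. Its output is $\partial_c\cL_{cf,y}$, as
for the log-Laplace probes of~\cite{FHP26}. This derivative is nondecreasing
in $c$, lies in $[-b,b]$, and has integral $\cL_{f,y}$ over $[0,1]$. Hence
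\begin{equation}\label{eq:probe}
 \text{the average of the $M$ heads with $c=1/M,\dots,1$ is within $2b/M$
 of $\cL_{f,y}$.}
\end{equation}

For $r=0$ we have $Z_y=1$. Otherwise the normalizer must be recovered too. We
read the absolute phase from attention to the start token, an idea also used
in~\cite{Rotary}.

\begin{lemma}[Rotary normalizers]\label{lem:norm}
Let $\lambda\ge2$, and let $Y\subset\C^r$ consist of vectors of norm at most
$\lambda$. There are $b\le\lambda^{O(1)}$ and a set $Y'$, obtained from $Y$ by
adding at most $2r+1$ vectors of norm $\lambda^{O(1)}$, such that
\[
 \sup_{y\in Y'}|\cL_{b\iota,y}(z)-\cL_{b\iota,y}(z')|\le\frac1{10\lambda}
 \quad\Longrightarrow\quad
 \sup_{y\in Y}|\log Z_y(n)-\log Z_y(n')|\le\frac1\lambda .
\]
\end{lemma}

\begin{proof}
Assume $r\ge1$.
\step{Long sequences}
For $y\in Y$, a Taylor polynomial of degree $O(\lambda)$ approximates
$e^{\ip yg}$ on $\T^r$ within $e^{-r\lambda}/(4\lambda)$. It is a combination
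of monomials $g^\xi$, $\xi\in\Z^r$, with total coefficient mass at most
$e^{r\lambda}$. By \eqref{eq:dio}, the mean of $\ph(t)^\xi$ over $0\le t\le n$
is either identically $1$ or of modulus at most $\exp(\lambda^{O(1)})/(n+1)$.
So there is $B\le\lambda^{O(1)}$ such that, for $n\ge e^B$, the value $Z_y(n)$
is within $e^{-r\lambda}/(2\lambda)$ of a number independent of $n$. Since
$Z_y\ge e^{-r\lambda}$, the conclusion holds when $n,n'\ge e^B$.

\step{The weight of the start token}
Suppose now that $n<e^B$. Put $\alpha=1/(10r\lambda^2)$ and
$\kappa=2(B+3)/\alpha^2$. Add to $Y$ the vector $0$ and the $2r$ vectors whose
only nonzero coordinate is $\kappa e^{\pm\mathrm i\alpha}$. We have
\[
 \cL_{b\iota,y}(z)=\log\bigl(1+(e^b-1)\pi_y(n)\bigr),\qquad
 \pi_y(n)=\frac{e^{\ip y{\ph(n)}}}{(n+1)Z_y(n)}\ge e^{-2r\norm y-B-1}.
\]
Choose $b\le\lambda^{O(1)}$ so that $(e^b-1)\pi_y(n)\ge2$ for all such $n$ and
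all $y\in Y'$. The hypothesis then forces $(e^b-1)\pi_y(n')\ge1$. On $x\ge1$,
$\log x$ is a $2$-Lipschitz function of $\log(1+x)$, so
\[
 |\log\pi_y(n)-\log\pi_y(n')|\le1/(5\lambda)\qquad(y\in Y').
\]
For $y=0$ this compares $\log(n+1)$ with $\log(n'+1)$. Both are at most $B+2$.

\step{The phase}
For the added vectors supported on coordinate $s$,
\[
 \log\pi_y(n)=\kappa\cos(n\vartheta_s\mp\alpha)
 -\log\sum_{t=0}^ne^{\kappa\cos(t\vartheta_s\mp\alpha)}.
\]
The last logarithm lies in $[\kappa\cos\alpha,\kappa+B+2]$, for both $n$ and
$n'$. For each sign, the cosines at $n$ and $n'$ thus differ by at most
$\alpha^2/2+(B+3)/\kappa=\alpha^2$. With $\Delta=\ph(n)_s-\ph(n')_s$, this
says that
$|\operatorname{Re}\Delta|\cos\alpha+|\operatorname{Im}\Delta|\sin\alpha
\le\alpha^2$, whence $|\Delta|\le2\alpha$. For $y\in Y$, each term of
\[
 \log Z_y(n)=\ip y{\ph(n)}-\log(n+1)-\log\pi_y(n)
\]
now changes by at most $1/(5\lambda)$ when $n$ is replaced by $n'$.
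\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:backbone}]
We construct backbones $\Phi_\ell$ of depth $\ell$ by induction, each having
$\iota$ as a coordinate. Start with $\Phi_0=(\mathfrak e/\delta,\iota)$. Let
$u=\Phi_\ell$. By Lemma~\ref{lem:stab}, we may apply Lemma~\ref{lem:proj} to
$u$ with $\Lambda=\delta^{-O(1)}$. Take its $m$, $\varrho$ and list of
matrices.

\step{A partition of unity}
Let $X$ be a $\varrho/4$-dense grid in the cube $[-\Lambda^2,\Lambda^2]^m$,
which contains all values of $Pu$. Since $m$ is constant,
$|X|\le\delta^{-O(1)}$. For an integer $\lambda$, let $\Gamma\subset\T^r$ be
the group of points whose coordinates are roots of unity of order dividing
$4r\lambda^2$. Define
\[
 \varphi_{x,\gamma}(v,g)=
 \frac{e^{-\lambda\norm{v-x}}}{\sum_{x'\in X}e^{-\lambda\norm{v-x'}}}\cdot
 \frac{e^{\lambda\ip\gamma g}}{\sum_{\gamma'\in\Gamma}e^{\lambda\ip{\gamma'}g}},
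 \qquad(x,\gamma)\in X\times\Gamma .
\]
These functions sum to one. The logarithm of the second denominator is
$r\lambda$-Lipschitz and takes a constant value $z_*\ge r\lambda$ on $\Gamma$.
It is therefore within $1/\lambda$ of $z_*$ everywhere.

Say that $(x,\gamma)$ is \emph{near} $(v,g)$ if $\norm{v-x}\le\varrho/2$ and
$\norm{g-\gamma}\le\delta/2$. Since
$\ip\gamma g=r-\frac12\sum_s|g_s-\gamma_s|^2$, for $v$ in the cube the indices
that are not near have total weight at most
\[
 |X|e^{-\lambda\varrho/4}+|\Gamma|e^{1-\lambda\delta^2/8}.
\]
Choose $\lambda\le\delta^{-O(1)}$ so that this is at most
$\zeta=e^{-2/\delta}$ and $\lambda\ge\max\{6/\delta,(k+1)^2\}$.

The logarithm of the first factor of $\varphi_{x,\gamma}$ is
$2\lambda$-Lipschitz and bounded by $\delta^{-O(1)}$ on the cube. By
\eqref{eq:relu} in dimension $m$, a $2\lambda$-Lipschitz network $f_x$ of size
$\delta^{-O(1)}$ approximates it within $1/\lambda$. Consequently
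\begin{equation}\label{eq:hist}
 \Bigl|\log\int\varphi_{x,\gamma}(Pu(w),g)\dd\mu_z
 -\cL_{f_x\circ Pu,\lambda\gamma}(z)-\log Z_{\lambda\gamma}(n)+z_*\Bigr|
 \le\frac2\lambda .
\end{equation}

\step{The new layer}
Extend the last pointwise network of $u$ so that it also outputs the constant
$1$, all $f_x\circ Pu$, and zero coordinates to receive the head outputs. By
\eqref{eq:probe}, one attention block computes, within $1/(40\lambda)$, all
the probes in \eqref{eq:hist} and those of Lemma~\ref{lem:norm} for
$Y=\lambda\Gamma$. With zero queries it also computes the window averages
$\bar u_t$ of $u$ over lags $0,\dots,\min\{n,t\}$, for $0\le t\le k$. Let
$\Phi_{\ell+1}$ consist of $\iota$ and of all these quantities multiplied by
$20\lambda$. Its scale and parameter count are $\delta^{-O(1)}$, and its
queries are constant. Suppose from now on that
$\norm{\Phi_{\ell+1}(z)-\Phi_{\ell+1}(z')}<1$.

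\step{The local term}
The $\iota$-coordinate of $\bar u_k$ is $1/(n+1)$ if $n\le k$, and $0$
otherwise. Distinct values differ by at least $(k+1)^{-2}$, so
$\min\{n,k+1\}=\min\{n',k+1\}$. We have $u=\bar u_0$, and
$u(z_{\le n-t})=(t+1)\bar u_t(z)-t\bar u_{t-1}(z)$ for
$1\le t\le\min\{n,k\}$. Hence $\norm{u(z_{\le n-t})-u(z'_{\le n'-t})}<1$ for
$t\le\min\{n,k\}$. For $n<t\le k$ both prefixes are empty. By induction, the
first term of \eqref{eq:dist} is at most $\delta$.

\step{The global term}
The exact probes at $z$ and $z'$ agree within $1/(10\lambda)$. By
Lemma~\ref{lem:norm} and \eqref{eq:hist}, the integrals of each
$\varphi_{x,\gamma}(Pu(w),g)$ against $\mu_z$ and $\mu_{z'}$ agree within a
factor $e^{6/\lambda}\le e^\delta$.

Take the matrix $P$ that Lemma~\ref{lem:proj} provides for $z,z'$. Let $A$ be
a set of atoms of $\mu_z$, and let $A_0$ be its late atoms. Let $\mathcal I$
be the set of indices near $(Pu(w),g)$ for some $(g,w)\in A_0$, and put
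$\varphi(g,w)=\sum_{\mathcal I}\varphi_{x,\gamma}(Pu(w),g)$. Then
$0\le\varphi\le1$, and $\varphi\ge1-\zeta$ on $A_0$.

Suppose that $(g',w')$ is a late atom of $\mu_{z'}$ and that an index in
$\mathcal I$ is near $(Pu(w'),g')$. Then some $(g,w)\in A_0$ has
$\norm{g-g'}\le\delta$ and $\norm{Pu(w)-Pu(w')}\le\varrho$. By the choice of
$P$ and induction, $\sd_\ell(w,w')\le\delta$, so $(g',w')\in A^\delta$. Hence
$\varphi\le\zeta$ on the late atoms of $\mu_{z'}$ outside $A^\delta$. It
follows that
\[
 \mu_z(A)\le2\zeta+\int\varphi\dd\mu_z
 \le2\zeta+e^\delta\int\varphi\dd\mu_{z'}
 \le2\zeta+e^\delta\bigl(\mu_{z'}(A^\delta)+2\zeta\bigr).
\]
Since $4\zeta\le e^{-1/\delta}$, this and the symmetric bound give
\eqref{eq:prok}. Thus $\sd_{\ell+1}(z,z')\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{Inverse estimate}
Let $T$ have scale at most $\Lambda$, and let $z,z'\in\cD$ satisfy
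$\sd_L(z,z')\le\Lambda^{-C}$. For large $C$, Lemma~\ref{lem:stab} gives
$|F(z)-F(z')|\le2\sup_\cD|T-F|+\Lambda^{-1}$. This proves the lower bound.

\step{Direct estimate}
Take the backbone $\Phi$ at resolution $\delta$, write
$\omega=\omega_L(F,\delta)$, and set
\[
 G_-(v)=\inf_{z\in\cD}\bigl(F(z)+2\norm{v-\Phi(z)}\bigr),\qquad
 G_+(v)=\sup_{z\in\cD}\bigl(F(z)-2\norm{v-\Phi(z)}\bigr).
\]
For $z,z'\in\cD$, either $\norm{\Phi(z)-\Phi(z')}\ge1$, or
$|F(z)-F(z')|\le\omega$ by \eqref{eq:sep}. Since $|F|\le1$, we have on $\cD$
\[
 F-\omega\le G_-\circ\Phi\le F\le G_+\circ\Phi\le F+\omega .
\]
Let $G$ be $(G_-+G_+)/2$ clipped to $[-1,1]$. It is $2$-Lipschitz, and
$|G\circ\Phi-F|\le\omega/2$. By \eqref{eq:relu}, clipped $2$-Lipschitz ReLU
networks approximate $G$ arbitrarily well on a cube containing $\Phi(\W)$.
Composing one with $\Phi$ gives depth $L$ and scale $\delta^{-O(1)}$. Take
$\delta=\Lambda^{-1/C}$ with $C$ large. For accuracy $1/\Lambda$, the grid in
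\eqref{eq:relu} has $\Lambda^{O(\Lambda)}$ points.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
By Lemma~\ref{lem:stab}, each coordinate of $T/\Lambda$ has modulus at most
$\Lambda^{O(1)}\delta$. The direct construction, with $\delta$ a large fixed
power of $\varepsilon/\Lambda$, gives a constant-query transformer with error
at most $\varepsilon/2$ and scale $\Lambda'=(\Lambda/\varepsilon)^{O(1)}$. The
numerator and denominator of each of its global heads have the form
$\sum_je^{\ip y{\ph(n-j)}}b_j$, where $b_j$ depends only on the input state at
position $j$. For $r=0$ these are running sums.

For $r\ge1$, replace $e^{\ip yg}$ by a Taylor polynomial with relative error
at most $\Lambda'^{-c}$. It has $\Lambda'^{O(1)}$ monomials $g^\xi$, and each
gives a running sum with $\chi=e^{\mathrm i\xi\cdot\vartheta}$. The
replacement changes scores by at most $2\Lambda'^{-c}$. Each layer amplifies
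small uniform perturbations by at most $\Lambda'^{O(1)}$, so a large constant
$c$ keeps the added error below $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Freeze $\Phi$ at resolution $\delta=\delta_N$. Use the clipped readouts
\eqref{eq:relu} with $a=2$, a $\delta$-dense grid, and arbitrary values
$h(b)\in\delta\Z\cap[-1,1]$. By the direct estimate, one of them has uniform
error at most $\omega_L(F,\delta)/2+5\delta$. Their number $J$ satisfies
$\log J\le\exp(\delta^{-O(1)})\le\sqrt N$ if $C$ is large. For $J$ predictors
and labels in $[-1,1]$, the standard finite-class oracle inequality states
that, with probability at least $1-\eta$, the mean-square prediction error of
least squares is at most three times the best one plus
$O(\log(2J/\eta)/N)$; see for instance~\cite{FHP26}. Take square roots and use
$N^{-1/4}\le\delta_N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sampling}}
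\label{app:sampling}

We work with bounded continuous complex functions on $\W$, in the uniform
norm. Let $\cB_0$ be those that tend to zero uniformly as the length grows. A
\emph{statistic of order $q$} is a function $z\mapsto\E\psi(O_q(z))$ with
$\psi$ continuous. Let $\cS$ be the closure of the sums of a statistic and an
element of $\cB_0$. Let $\cT$ be the closure of the functions $T+\mathrm iT'$,
where $T,T'$ are scalar transformers of any depth.

\subsection{Reduction to two algebras}

Randomly chosen disjoint subsamples of a large observation are independent
smaller observations. Averaging over this choice gives a continuous function of
the large observation. Hence the order of a statistic can be increased, and
sums and products of statistics are statistics. So $\cS$ is a closed unital
algebra, stable under conjugation. The same is true of $\cT$, since
transformers can be run in parallel and ReLU networks approximate products. By
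Stone--Weierstrass, both algebras are stable under applying a continuous
function to finitely many of their elements.

Averaging $\psi$ over $b$ disjoint subsamples of $O_{bq}$ estimates
$\E\psi(O_q)$ with variance at most $\sup|\psi|^2/b$. Averaging also over the
choice of subsamples does not increase the variance. For large $b$, a given
element of $\cB_0$ is small at lengths $n\ge bq$, and shorter sequences are
seen in full. Thus every real element of $\cS$ is sample-estimable.
Conversely, the mean of an estimator belongs to $\cS$. It follows that $F$ is
sample-estimable if and only if it is a uniform limit on $\cD$ of real
elements of $\cS$. It remains to prove that $\cS=\cT$.

\subsection{Hausdorff means}

For $\chi=e^{\mathrm i\xi\cdot\vartheta}$ with $\xi\in\Z^r$, and
$\phi\in L^1(0,1)$, define
\[
 H^\chi_\phi f(z)=\sum_{j=0}^n\chi^{n-j}f(z_{\le j})
 \int_0^1\binom njs^j(1-s)^{n-j}\phi(s)\dd s .
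\]
For $\chi=1$ these are the classical Hausdorff means~\cite[Ch.~XI]{Hardy}. The
operator has norm at most $\norm\phi_{L^1}$, and it preserves $\cB_0$ by
dominated convergence. We need two families of kernels.

\step{Sample maxima}
For $\phi_q(s)=qs^{q-1}$, the beta integral gives the weights
\[
 \binom{j+q-1}{q-1}\Big/\binom{n+q}q .
\]
This is the law of the largest element of a uniformly random multiset of size
$q$ in $\{0,\dots,n\}$. Given that this element is $j$, the others form a
uniform multiset in $\{0,\dots,j\}$. Both uniform multisets and sorted
independent samples have ties with probability $O(q^2/n)$, and both are
uniform given that there are no ties. Modulo $\cB_0$, statistics may therefore
be computed with multisets, and we do so below.

\step{Iterated running means}
The operator $C^\chi=H^\chi_{\phi_1}$ is the running mean
\[
 C^\chi f(z)=\frac1{n+1}\sum_{j=0}^n\chi^{n-j}f(z_{\le j}).
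\]
Binomial thinning at rate $s$ and then at rate $s'$ is thinning at rate $ss'$.
A product of $m+1$ independent uniform variables has density
$(\log1/s)^m/m!$. Therefore
\begin{equation}\label{eq:iter}
 (C^\chi)^{m+1}=H^\chi_{(\log1/s)^m/m!}.
\end{equation}

\subsection{Transformers are sample statistics}

Let $f$ be a statistic of order $q$. Then $H^\chi_{\phi_{q+1}}f$ is a
statistic of order $q+1$. Indeed, the last sampled position serves as the end
of the sequence, and the phases relative to it are quotients of observed
phases. Since the order can be increased, $H^\chi_\phi f\in\cS$ for every
polynomial $\phi$ divisible by $s^q$. Such polynomials are dense in $L^1(0,1)$
by the Weierstrass theorem. So $\cS$ is stable under every $C^\chi$.

If the model has local access, $\cS$ is also stable under the shift
$Sf(z)=f(z_{\le n-1})$. A sample avoids position $n$ with probability
$1-O(q/n)$, a longer final snippet contains the snippet at $n-1$, and the
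phases change by a fixed factor.

Continuous functions of $\mathfrak e$ belong to $\cS$. Suppose that the
coordinates of a state $u$ belong to $\cS$. After division by $n+1$, the
numerator and denominator of a global head have the form
$\int\Psi(u(z),g,u(w))\dd\mu_z$ with $\Psi$ continuous. By Stone--Weierstrass,
they are uniform limits of sums of terms $a(u)\,C^\chi(b(u))$ with $a,b$
continuous. They therefore belong to $\cS$. For a local or ALiBi head, they
are finite or uniformly convergent sums of terms
$\mathbf1_{n\ge t}\Psi_t(u,S^tu)$, and $\mathbf1_{n\ge t}\in1+\cB_0$. All
these denominators are bounded away from zero. Induction over the layers gives
$\cT\subset\cS$.

\subsection{Sample statistics are limits of transformers}

\step{All weightings of relative position}
Polynomials are dense in $L^2((0,\infty),e^{-x}\dd x)$, by completeness of the
Laguerre system~\cite[\S5.7]{Szego}. Substituting $x=\log(1/s)$ shows that
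polynomials in $\log(1/s)$ are dense in $L^1(0,1)$. By \eqref{eq:iter}, if
$\cT$ is stable under $C^\chi$, then it is stable under all $H^\chi_\phi$.
This applies to $\chi=1$, since a head with zero scores computes $C^1$.

\step{Short sequences}
The algebra $\cT$ contains the continuous functions of $\mathfrak e$, and
hence $C^1\iota=1/(n+1)$. The Bernstein polynomials of degree $n$ are linearly
independent. So for each $j\le n$, some $\phi$ gives
$H^1_\phi f(z)=f(z_{\le j})$ at length $n$. Thus $\cT$ separates sequences of
equal length. The subalgebra $(n+1)^{-1}\cT$ of $\cB_0\cap\cT$ separates
points, vanishes nowhere, and is stable under conjugation. The
Stone--Weierstrass theorem for locally compact spaces gives $\cB_0\subset\cT$.

\step{Phases}
The sequence $Z_y(n)$ converges, as one sees by expanding $e^{\ip yg}$ in
monomials. Hence $Z_y\in\C+\cB_0\subset\cT$. Multiply by $Z_y$ the head with
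score $\ip yg$ and value $f\in\cT$. This shows that
$\int e^{\ip yg}f(w)\dd\mu_z$ belongs to $\cT$. These exponentials span a
dense subalgebra of $C(\T^r)$, so $C^\chi f\in\cT$ for every $\chi$. Hence
$\cT$ is stable under all $H^\chi_\phi$.

\step{Snippets}
A uniform local head with $k'=1$ returns $(f+Sf)/2$. An ALiBi head with zero
query returns $f+e^{-\beta}(Sf-f)+O(e^{-2\beta})$, uniformly on $\W$, as
$\beta\to\infty$. With local access, $\cT$ is therefore stable under $S$. In
all cases it contains the continuous functions of the final snippet.

\step{Nesting}
By Stone--Weierstrass, it suffices to treat the statistic
\[
 f_0(z)\,\E\prod_{a=1}^qf_a(z_{\le j_a})\,\ph(n-j_a)^{\xi_a},
\]
where each $f_a$ is a continuous function of the final snippet of its
argument. Put $\chi_a=e^{\mathrm i(\xi_1+\dots+\xi_a)\cdot\vartheta}$ and
$j_{q+1}=n$. The phase factors multiply to $\prod_a\chi_a^{j_{a+1}-j_a}$.
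Conditioning successively on $j_q,j_{q-1},\dots$ shows that the multiset
version of this statistic equals
\[
 f_0\,H^{\chi_q}_{\phi_q}\Bigl(f_q\,H^{\chi_{q-1}}_{\phi_{q-1}}
 \bigl(\cdots f_2\,H^{\chi_1}_{\phi_1}f_1\bigr)\Bigr),
\]
which belongs to $\cT$. Therefore $\cS\subset\cT$, and the theorem is
proved.\qed

\end{document}
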